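\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\ext}{\mathbb{E}_{\mathrm{test}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ra}{R_{\mathrm{aug}}}
\newcommand{\Rs}{R_{\mathrm{std}}}

\title{Learning from Recourse Data: A Short Proof and a Sharp Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A person who follows a recourse recommendation is observed twice, and the first observation carries information about the second. Ple\v{c}ko, Wang, and Bareinboim quantified this for linear Gaussian models with $d$ covariates, $n$ training samples, and noise correlation $\rho$. They showed that adding pre-recourse residuals to the post-recourse regression lowers the prediction risk from about $\sigma^2$ to $(1-\rho^2)\sigma^2+O_p(\sqrt{d/n})$. Their proof controls the covariance matrix of the augmented design in operator norm. We give a short, self-contained proof that avoids this matrix. It consists of an identity for the prediction error and an elementary bound on a single regression coefficient, applied to four regressions. No concentration inequality or Wishart theory is needed. The argument improves the remainder to the sharp order $O_p(d/n)$, with explicit constants that do not depend on the means or covariances of the covariates.
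\end{abstract}

\section{Introduction}
People who are turned down by an automated system often want to know what they can do to succeed next time. Answering this question is the purpose of \emph{algorithmic recourse} \citep{ustun2019,karimi2021}. A useful answer requires a prediction of the person's attributes after the recommended action has been taken.

\citet{plecko2026} propose to learn such predictions from \emph{recourse data}, in which each individual is recorded before and after acting. Their main guarantee is the EMSPE Reduction theorem (their Thm.~2), which shows that the earlier record lowers the expected mean squared prediction error in a linear Gaussian model.\footnote{Their other theorem, on margin stability, follows at once from the fact that a marginal and a conditional distribution determine a joint distribution.} This paper gives a simpler proof of that guarantee. An example conveys the idea.

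\begin{example}[Loan Reapplication]\label{ex:loan}
A bank records an applicant's covariates $x_0$ and savings $y_0=x_0^\top\beta_0+e_0$. At the next application these become $x$ and $y=x^\top\beta+e$. Spending habits persist, so the noise terms $e_0$ and $e$ are correlated, and the bank would like to use $e_0$ when predicting $y$. Since $e_0$ is hidden, it uses the residual $\hat e_0$ of a regression of $y_0$ on $x_0$. It chooses a weight $t$, regresses $y-t\hat e_0$ on $x$ over past applicants, and adds $t\hat e_0$ back when predicting for a new one. If $t$ is also chosen by least squares, this is the regression of $y$ on $(x,\hat e_0)$.
\end{example}

\noindent The example suggests the following plan:
\begin{enumerate}[label=(\arabic*)]
\item Each residual depends on the whole sample, so the rows $(x,\hat e_0)$ are dependent. Their covariance matrix is awkward, and we should avoid it.
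\item For a given $t$, only ordinary regressions on $x_0$ and on $x$ are involved. The prediction error is affine in $t$, so a data-dependent weight can simply be substituted into it.
\item The fitted weight is one regression coefficient. Its accuracy is governed by the distance from one Gaussian vector to an independent subspace.
\end{enumerate}

\subsection{Relationship to Previous Literature}
Three bodies of work are relevant: (i) the original proof; (ii) regression on estimated residuals; and (iii) least squares with a random design.

\paragraph{The Original Proof.}
The only earlier proof we know of is in \citet[Appendix~D]{plecko2026}. It splits the risk into three terms and bounds them through four lemmas. These use Hotelling's $T^2$ distribution, a blockwise operator-norm comparison of three covariance matrices, Wishart and $\chi^2$ concentration, and a Gaussian tail bound. None of these steps appears here. We do keep two of its observations: the second stage is a linear model with coefficient $(\beta,\rho)$, and the fitted and residual parts of the pre-recourse noise are conditionally independent. The rate $\sqrt{d/n}$ in that paper comes from applying Cauchy--Schwarz to a cross term. Its lemmas would also give $d/n$ if the independent test noise were first removed from that term, so our main contribution is the simpler argument.

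\paragraph{Regression on Residuals.}
The model is a pair of seemingly unrelated regressions \citep{zellner1962}. Using the residuals of one equation as regressors in another goes back at least to \citet{telser1964}; see also \citet{conniffe1982}, and \citet{pagan1984} for generated regressors in general. That literature is mainly concerned with estimating coefficients. Here the target is the prediction risk for a new individual whose first response is known.

\paragraph{Random Design Least Squares.}
The risk of ordinary least squares (OLS) with Gaussian covariates is classical \citep{breiman1983}, and \citet{mourtada2022} treats general designs. Our tools are also classical, and we prove them where needed. The formula for a single coefficient is due to \citet{frisch1933} and \citet{lovell1963}. Controlling an inverse Gram matrix through distances to subspaces is the idea behind the negative second moment identity \citep[Lem.~A.4]{tao2010}.

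\medskip
\noindent Our contributions are as follows:
\begin{enumerate}[label=(\arabic*)]
\item We derive the EMSPE Reduction theorem from one identity (Eq.~\ref{eq:identity}) and one elementary lemma (Lem.~\ref{lem:coef}). A short supplement (Lem.~\ref{lem:mean}) covers covariates with nonzero means.
\item We obtain a finite-sample bound of order $d/n$ with an absolute constant (Thm.~\ref{thm:main}), and show that this order cannot be improved (Ex.~\ref{ex:sharp}).
\end{enumerate}

\section{Preliminaries}
The model and estimators are those of \citet{plecko2026}. We write $n$ for their training size $n_a$.

\begin{definition}[Linear Recourse Model]\label{def:model}
An individual has jointly Gaussian covariates $x_0,x\in\mathbb{R}^d$ with $\ex[x_0x_0^\top]=\Sigma_0\succ0$ and $\ex[xx^\top]=\Sigma\succ0$, and responses
\begin{equation}
y_0=x_0^\top\beta_0+e_0,\qquad y=x^\top\beta+e,\qquad e=\rho\,e_0+\sqrt{1-\rho^2}\,\bar e .
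\end{equation}
Here $|\rho|\le1$, $\sigma>0$, and $e_0,\bar e\sim N(0,\sigma^2)$ are independent of each other and of $(x_0,x)$. The training data consist of $n$ independent individuals, stacked into $X_0,X\in\mathbb{R}^{n\times d}$ and $Y_0,Y,\eps_0,\eps,\bar\eps\in\mathbb{R}^n$. The symbols $x_0,x,y_0,y,e_0,e,\bar e$ refer to a further, independent test individual.
\end{definition}

\noindent The covariates need not be centered, and the joint law of $(x_0,x)$ may be degenerate. We write $\ext$ for expectation over the test individual with the training data held fixed.

\begin{definition}[Estimators and Risks]\label{def:risk}
Stage~I regresses $Y_0$ on $X_0$ by OLS, giving a coefficient $\hat\beta_0$ and residuals $r=Y_0-X_0\hat\beta_0$. Stage~II regresses $Y$ on $(X\;\,r)$, giving a coefficient $\hat\beta_c=(b,\hat\rho)\in\mathbb{R}^d\times\mathbb{R}$. The standard estimator $\hat\beta$ regresses $Y$ on $X$ alone. The two risks are
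\begin{equation}
\Ra=\ext\big[\big(y-x^\top b-\hat\rho\,(y_0-x_0^\top\hat\beta_0)\big)^2\big],
\qquad
\Rs=\ext\big[(y-x^\top\hat\beta)^2\big].
\end{equation}
\end{definition}

\noindent The original definitions average over $n_b$ test individuals. By linearity of expectation, they agree with Def.~\ref{def:risk} for every $n_b$.

\section{New Analysis of Linear Recourse}
We prove the EMSPE Reduction theorem in the following stronger form.

\begin{theorem}[EMSPE Reduction]\label{thm:main}
Let $n\ge2d+3$ and $\eta=\sqrt{d/(n-2d-2)}$. Almost surely, the estimators in Def.~\ref{def:risk} are unique, $\Ra\ge(1-\rho^2)\sigma^2$, and $\Rs\ge\sigma^2$. Moreover,
\begin{equation}\label{eq:finite}
\ex\sqrt{\Ra-(1-\rho^2)\sigma^2}\;\le\;6\sigma\eta,
\qquad
\ex[\Rs-\sigma^2]\;\le\;\sigma^2\eta^2 .
\end{equation}
Consequently, as $d/n\to0$, with $d$ fixed or growing,
\begin{equation}\label{eq:rates}
\Ra=(1-\rho^2)\sigma^2+O_p(d/n),\qquad \Rs=\sigma^2+O_p(d/n).
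\end{equation}
If $\rho\ne0$, then $\Ra<\Rs$ with probability at least $1-6\eta/|\rho|$.
\end{theorem}

\noindent Appendix~\ref{app:proof} contains the full proof. Since $d/n\le\sqrt{d/n}$, Eq.~\ref{eq:rates} implies both expansions in the original theorem. The risks are random, so the original conclusion that $\Ra<\Rs$ for large $n$ is a statement that holds with probability tending to one. Thm.~\ref{thm:main} makes that probability explicit. The running example shows that no better rate is possible.

\begin{example}[Loan Reapplication continued -- Sharpness]\label{ex:sharp}
Suppose that $|\rho|<1$ and that the covariates are centered and unchanged by recourse, so $x=x_0$. The features $(x,\,y_0-x^\top\hat\beta_0)$ are an invertible linear transform of $(x,y_0)$. The two-stage predictor is therefore the OLS predictor in the model
\[
y=x^\top(\beta-\rho\beta_0)+\rho\,y_0+\sqrt{1-\rho^2}\,\bar e .
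\]
With $p<n$ centered nondegenerate Gaussian covariates and independent $N(0,s^2)$ noise, the risk of OLS is distributed as $s^2(1+\chi^2_p/\chi^2_{n-p+1})$, where the two $\chi^2$ variables are independent (\citealp{breiman1983}; \citealp[Prop.~3.1]{leeb2008}). Taking $p=d+1$ gives
\[
\Ra-(1-\rho^2)\sigma^2\;\sim\;(1-\rho^2)\,\sigma^2\,\chi^2_{d+1}\big/\chi^2_{n-d},
\]
which is of exact order $d/n$. The cited formula is used only in this example.
\end{example}

\section{Conclusion}
The estimation error of the two-stage predictor is made up of three ordinary regressions and one scalar weight (Eq.~\ref{eq:identity}). The same bound on a regression coefficient controls all four (Lem.~\ref{lem:coef}). This proves the EMSPE Reduction theorem without matrix concentration. It also shows that the lower noise level $(1-\rho^2)\sigma^2$ is approached at the usual least squares rate (Thm.~\ref{thm:main} and Ex.~\ref{ex:sharp}).

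\appendix
\section{Linear Recourse -- Proof of Thm.~\ref{thm:main}}\label{app:proof}

\subsection{Setting and Notation}\label{sec:setting}

\paragraph{Normalization.}
Dividing the responses by $\sigma$ divides both risks by $\sigma^2$. Invertible linear maps, applied separately to $x_0$ and to $x$, change no residual and no prediction. We may thus assume that $\sigma=1$ and $\Sigma_0=\Sigma=I$, and, after a rotation, that $\ex x=(\mu,0,\dots,0)^\top$. The covariance of $x$ is then $\operatorname{diag}(1-\mu^2,1,\dots,1)$. So the columns of $X$ are independent, the first has i.i.d.\ $N(\mu,1-\mu^2)$ entries, and the others are $N(0,I_n)$. We arrange the same for $X_0$, with its own value of $\mu$.

\paragraph{Matrix notation.}
For $Z$ of full column rank, let $Z^+=(Z^\top Z)^{-1}Z^\top$, so that $Z^+v$ is the OLS coefficient of $v$ on $Z$. With $P_0=X_0X_0^+$, we have
\[
\hat\beta=\beta+X^+\eps,\qquad \hat\beta_0=\beta_0+X_0^+\eps_0,\qquad r=(I-P_0)\eps_0 .
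\]

\subsection{Main Result}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
\emph{Four regressions.} We apply Lem.~\ref{lem:coef}, stated and proved below. Its part (a) applies to each column of $X$ or $X_0$, with $g$ the column itself, $S$ the span of the other columns of that matrix, and $k=d-1$. (For a first column with $\mu\neq0$, Lem.~\ref{lem:mean} gives the same conclusion.) It also applies to the column $r=\eps_0-P_0\eps_0$ of $(X\;\,r)$, with $g=\eps_0$, $S$ the span of all columns of $X$ and $X_0$, and $k=2d$. In particular, all three designs have full column rank almost surely.

Given $(X_0,X)$, the vectors $\eps$, $r$, and $\eps_0$ have second moment matrices $I$, $I-P_0$, and $I$. Part (b), summed over the $d$ coefficients, gives
\begin{equation}\label{eq:three}
\ex\|X^+\eps\|^2,\quad \ex\|X^+r\|^2,\quad \ex\|X_0^+\eps_0\|^2\;\le\;\frac{d}{n-d-1}\;\le\;\eta^2 .
\end{equation}
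Next, $Y=X\beta+\rho r+v$ with $v=\rho P_0\eps_0+\sqrt{1-\rho^2}\,\bar\eps$. Hence $\hat\rho-\rho$ is the coefficient of $r$ in the regression of $v$ on $(X\;\,r)$. Given $(X_0,X)$, the vectors $P_0\eps_0$, $r$, and $\bar\eps$ are independent, as the first two are projections of $\eps_0$ onto orthogonal subspaces. Therefore $\ex[vv^\top\mid X_0,X,r]=\rho^2P_0+(1-\rho^2)I\preceq I$, and part (b) gives
\begin{equation}\label{eq:weight}
\ex(\hat\rho-\rho)^2\;\le\;\frac1{n-2d-2}\;\le\;\min(\eta^2,1),
\qquad\text{so that}\qquad \ex\hat\rho^2\le4 .
\end{equation}

\emph{The prediction error.} The Stage~II normal equations for $b$ read $b=X^+(Y-\hat\rho r)=\beta+X^+\eps-\hat\rho X^+r$. Also $y_0-x_0^\top\hat\beta_0=e_0-x_0^\top X_0^+\eps_0$. The test error of the two-stage predictor is therefore $\sqrt{1-\rho^2}\,\bar e+w$, where
\begin{equation}\label{eq:identity}
w=(\rho-\hat\rho)\,e_0-x^\top X^+\eps+\hat\rho\,\big(x^\top X^+r+x_0^\top X_0^+\eps_0\big).
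\end{equation}
Given the training data, $\bar e$ is centered and independent of $w$, so $\Ra=1-\rho^2+\ext[w^2]$. The triangle inequality in $L^2$, with $\Sigma_0=\Sigma=I$, yields
\[
\sqrt{\Ra-(1-\rho^2)}\;\le\;|\hat\rho-\rho|+\|X^+\eps\|+|\hat\rho|\,\big(\|X^+r\|+\|X_0^+\eps_0\|\big).
\]
By Cauchy--Schwarz and Eqs.~\ref{eq:three}--\ref{eq:weight}, the right side has mean at most $\eta+\eta+2(\eta+\eta)=6\eta$. The standard predictor has test error $e-x^\top X^+\eps$, so $\Rs=1+\|X^+\eps\|^2$. Together with Eq.~\ref{eq:three}, this proves Eq.~\ref{eq:finite}.

Markov's inequality now gives Eq.~\ref{eq:rates}. Since $\Rs\ge1$, it also gives, for $\rho\ne0$,
\[
P(\Ra\ge\Rs)\;\le\;P\Big(\sqrt{\Ra-(1-\rho^2)}\ge|\rho|\Big)\;\le\;6\eta/|\rho| . \qedhere
\]
\end{proof}

\begin{lemma}[Single Coefficient]\label{lem:coef}
Let $z$ be a column of a random matrix $Z$ with $n$ rows, and let $u$ be the component of $z$ orthogonal to the other columns.
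\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose the other columns lie in a random subspace $S$ of dimension at most $k\le n-3$, and $z\in g+S$ for some $g\sim N(0,I_n)$ independent of $S$. Then $\ex\|u\|^{-2}\le1/(n-k-2)$. In particular, $u\ne0$ almost surely.
\item Suppose $Z$ has full column rank almost surely and $\ex[vv^\top\mid Z]\preceq I$. Then the coefficient $c$ of $z$ in the regression of $v$ on $Z$ satisfies $\ex c^2\le\ex\|u\|^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $u\in g+S$, we have $\|u\|^2\ge\operatorname{dist}(g,S)^2$. Given $S$, the right side is $\chi^2_m$ with $m=n-\dim S\ge n-k$, and $\ex[1/\chi^2_m]=1/(m-2)$.

(b) The vector $u$ is orthogonal to the other columns and to the regression residual. Hence $u^\top v=c\,u^\top z=c\|u\|^2$, and $\ex[c^2\mid Z]=u^\top\ex[vv^\top\mid Z]\,u/\|u\|^4\le\|u\|^{-2}$.
\end{proof}

\noindent For centered covariates the proof is complete. The last lemma is needed only when a mean is nonzero.

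\begin{lemma}[Nonzero Mean]\label{lem:mean}
In the normalization of Sec.~\ref{sec:setting}, let $z$ be the first column of $X$ (or of $X_0$), and let $u$ be its component orthogonal to the other columns. Then $\ex\|u\|^{-2}\le1/(n-d-1)$.
\end{lemma}

\begin{proof}
The case $\mu=0$ is Lem.~\ref{lem:coef}(a). The other columns are independent of $z$ and have a rotation-invariant law, so $\ex[\|u\|^{-2}\mid z]=\kappa\|z\|^{-2}$, with $\kappa$ depending only on $n$ and $d$. It thus suffices to show that $\ex\|z\|^{-2}=\int_0^\infty\ex\exp(-t\|z\|^2)\,dt$ is largest at $\mu=0$. Put $a=1+2t(1-\mu^2)$. A Gaussian integral and the inequality $\exp(s)\ge1+s$ give
\[
\ex\exp(-t\|z\|^2)=\big(a\exp(2t\mu^2/a)\big)^{-n/2}\le(a+2t\mu^2)^{-n/2}=(1+2t)^{-n/2},
\]
with equality at $\mu=0$.
\end{proof}

\end{document}
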